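# When the Signed Derivative Suffices: A Characterization for Realizable Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study learning to track a target when the dynamics are unknown, nonlinear and may change at every step, but the signs of the derivatives of the errors with respect to the controls are known. We assume that some policy in a given class Π cancels the error up to noise, and that controls are unconstrained and carry no cost. We show that a sign pattern permits learning at a cost logarithmic in |Π| exactly when every matrix with that pattern has full column rank. For square patterns of this kind and no noise, a learner that sees only the signs of its errors makes at most log₂|Π| mistakes, whatever the dimension and the magnitudes of the derivatives. No deterministic learner has a better worst-case bound, even if it is given the true Jacobian. With sub-Gaussian noise, bounded policies and a known range of magnitudes, every pattern that forces full column rank admits regret O(log|Π|). For a fixed pattern and range, bounded linear policies can be learned with O(log³T) regret in time polynomial in the number of features. For every other pattern without a zero column, some problems force Ω(|Π|) mistakes, and two policies suffice to force Ω(√T) regret.**

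## I. Introduction

This paper asks how much a learner must know about a system in order to learn to control it quickly. Kolter and Ng [14] proposed that it is often enough to know the *direction* in which each control moves each state variable. A driver, for instance, knows which way the steering wheel turns the car without knowing by how much. Their algorithm, PGSD, replaces the Jacobians in the policy gradient by a matrix of signs. In their simulations it learned as fast as the true gradient.

Their explanation needs more than signs. Each state variable must be governed by one dominant control, and the Jacobians must stay close to a fixed rescaling of the sign matrix. A car heading diagonally already violates this, since throttle and steering both move both coordinates by comparable amounts. Two questions therefore remain. For which patterns are the signs *alone* enough? And when they are, what is lost by not knowing the true derivative?

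We answer these questions for *realizable* tracking problems, in which some policy in the class cancels the mean error. The deciding condition is that the pattern be an *L-matrix*: every matrix with those signs has full column rank.

1. Without noise, a square L-matrix allows any finite class Π to be learned with at most $\log_2|\Pi|$ mistakes. In the worst case over classes, the true Jacobian gives a deterministic learner no advantage. Other L-matrices with $m$ controls cost at most a further factor $2^m$, and some require an exponential factor (Theorem 1).
2. With noise, bounded policies and a known range of magnitudes, every L-matrix admits regret $O(\log|\Pi|)$, uniformly in time (Theorem 2).
3. For each fixed L-matrix and range, bounded linear policies admit polylogarithmic regret in polynomial time (Theorem 3).
4. For every other pattern without a zero column, these guarantees fail for a suitable range of magnitudes (Theorem 4).

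Full column rank says only that a wrong control produces a nonzero error. It need not give a direction in which to correct the control (Section IV-C). Our algorithms therefore do not follow an approximate gradient. They choose controls at which every possible response is informative.

Section II develops the two tools behind the algorithms, and Section III proves the theorems. Section IV gives examples, Section V covers related work, and Section VI concludes. One lemma is proved in the appendix.

## II. The Signed Halving Algorithm

### A. Preliminaries and Notation

Fix a *sign pattern* $S\in\{-1,0,1\}^{n\times m}$ with no zero column, and let $Q(S)$ be the convex set of real matrices with these signs. The pattern is an *L-matrix* if all members of $Q(S)$ have rank $m$. A square L-matrix is called *sign-nonsingular* [5].

At step $t$ the learner sees a state $s_t$, chooses a control $u_t\in\mathbb R^m$, and observes the error
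$$e_t=F_t(u_t)+\xi_t\in\mathbb R^n .$$
In a tracking task, $F_t(u)$ is the mean deviation of the next output from its target. The map $F_t$ is unknown and continuously differentiable, with Jacobian everywhere in $Q(S)$. Otherwise $s_t$ and $F_t$ may depend arbitrarily on the past, so all steps may lie on one trajectory. Integrating the Jacobian along a segment gives, for all $u,v$,
$$F_t(u)-F_t(v)=B(u-v)\quad\text{for some }B\in Q(S).\tag{1}$$

A policy maps states to controls. The problem is *realizable* in Π if some fixed $\pi^\star\in\Pi$ has $F_t(\pi^\star(s_t))=0$ for all $t$. We consider two settings.

**The noise-free setting.** Here $\xi_t=0$ and the magnitudes of the derivatives are unrestricted. A *mistake* is a step with $e_t\ne0$.

**The noisy setting.** Given the past, $s_t$, $F_t$ and $u_t$, the noise satisfies $\mathbb E\exp(a^T\xi_t)\le\exp(\nu^2\|a\|^2/2)$ for all $a$. The Jacobians, and hence the matrices in (1), lie in
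$$\mathcal B=\{B\in Q(S):\ 1\le|B_{ij}|\le\kappa\text{ whenever }S_{ij}\ne0\}.$$
The numbers $\nu,\kappa\ge1$ are known. Let $\gamma$ and $L\ge1$ be the minimum and maximum of $\|Bx\|$ over $B\in\mathcal B$ and unit vectors $x$. For an L-matrix, compactness gives $\gamma>0$. The *regret* is
$$R_T=\mathbb E\sum_{t=1}^T\|F_t(u_t)\|^2,$$
the expected quadratic cost in excess of that due to the noise. A *constant* is a number depending only on $S$ and $\kappa$.

### B. Learning from Signs

Given $x\in\mathbb R^m$, consider the terms $S_{ij}x_j$ in row $i$. The row is

- *null* if all terms vanish;
- *positive* if all are nonnegative and one is positive;
- *negative* if all are nonpositive and one is negative;
- *mixed* otherwise.

A positive or negative row is *decided*. In a mixed row, $(Bx)_i$ takes every real value as $B$ ranges over $Q(S)$. Since rows can be chosen independently, **$S$ is an L-matrix exactly when every $x\neq0$ has a decided row.**

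Call $\sigma\in\{-1,0,1\}^n$ *compatible* with $x$ if $\sigma=\operatorname{sgn}(Bx)$ for some $B\in Q(S)$. Equivalently, $\sigma$ equals $0$, $1$ and $-1$ on the null, positive and negative rows respectively. In a realizable noise-free problem, (1) shows that $\operatorname{sgn}e_t$ is compatible with $u_t-\pi^\star(s_t)$. This suggests the following method.

> **Algorithm 1: Signed Halving**
>
> Start with $V=\Pi$. At each step:
> 1. Let $\mu$ be the distribution of $\pi(s_t)$ for $\pi$ uniform in $V$.
> 2. Play a control $u_t$ minimizing $\max_{\sigma\ne0}\mu\{v:\sigma\text{ is compatible with }u_t-v\}$.
> 3. Delete each $\pi$ for which $\operatorname{sgn}e_t$ is incompatible with $u_t-\pi(s_t)$.

With a single control, the median of $\mu$ makes the maximum in step 2 at most $1/2$. With several controls, the compatible sets are nonconvex unions of orthants and their faces. We show next that a median exists nonetheless.

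### C. Formal Derivation of the Median

*Lemma 1:* Let $S$ be sign-nonsingular and let $\mu$ be a finitely supported distribution on $\mathbb R^m$. There is a $u$ such that, for every $\sigma\ne0$,
$$\mu\{v:\sigma\text{ is compatible with }u-v\}\le\tfrac12 .$$

*Proof:* Each point will vote for one decided row, and we will balance the votes. For $x\ne0$ let $\lambda(x)=\pm\mathbf 1_i$, where $i$ is the first decided row, the sign is that of the row, and $\mathbf 1_i$ is the $i$th unit vector. Put $\lambda(0)=0$.

*Balancing.* Choose $\epsilon>0$ so that, in each coordinate, distinct values taken on the support of $\mu$ differ by more than $2\epsilon$. Let $[x]_r$ be $x$ with all coordinates of magnitude at most $r$ set to zero, and define
$$G(x)=\frac1\epsilon\int_0^\epsilon\lambda([x]_r)\,dr .$$
The map $G$ is continuous, because $[x]_r$ and $[x']_r$ have the same signs outside a set of $r$ of measure at most $\|x-x'\|_1$.

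If $(Sx)_i>m\epsilon$, then $(S[x]_r)_i>0$ for all $r\le\epsilon$. Row $i$ is then never negative, so $G_i(x)\ge0$. Likewise $(Sx)_i<-m\epsilon$ implies $G_i(x)\le0$. Thus, on a large cube, the $i$th component of $y\mapsto\mathbb E_\mu G(S^{-1}y-v)$ is nonnegative on the upper $i$th face and nonpositive on the lower one. By the Poincaré–Miranda theorem this map has a zero, so some $u'$ satisfies
$$\mathbb E_\mu G(u'-v)=0.\tag{2}$$

*Rounding.* If $u'_j$ is within $\epsilon$ of the $j$th coordinate of a support point, let $u_j$ be that value, which is unique. Otherwise let $u_j=u'_j$. Put $d=u'-u$. For each support point $v$ and $0<r\le\epsilon$:

- where $u_j\ne v_j$, coordinate $j$ of $[u'-v]_r$ has the sign of $u_j-v_j$;
- where $u_j=v_j$, it equals coordinate $j$ of $[d]_r$.

*Counting.* Fix $\sigma\neq0$ and define $\tau\in\{-1,0,1\}^m$ as follows. If $\sigma_i\ne0$, put $\tau_i=\sigma_i$. Otherwise put $\tau_i=1$ if row $i$ is positive for some $[d]_r$, $\tau_i=-1$ if it is negative for some $[d]_r$, and $\tau_i=0$ if neither holds. Both cannot hold, since a term that survives the larger threshold also survives the smaller.

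Suppose $\sigma$ is compatible with $u-v$. Then $u\ne v$, so $[u'-v]_r\ne0$. Say $\lambda([u'-v]_r)=\mathbf 1_i$; the other sign is symmetric. By the first rounding property, row $i$ is positive or null for $u-v$. If it is positive, then $\tau_i=\sigma_i=1$. If it is null, then $\sigma_i=0$ and $u_j=v_j$ whenever $S_{ij}\ne0$. In that case the row is positive for $[d]_r$, and again $\tau_i=1$.

Hence $\tau^TG(u'-v)=1$ for compatible $v$, while $\tau^TG\ge-1$ everywhere. If the compatible points have mass $p$, then (2) gives $0\ge p-(1-p)$. ∎

When $n>m$, equation (2) has more equations than unknowns. A different argument gives a weaker bound.

*Lemma 2:* For any L-matrix, Lemma 1 holds with $1-2^{-m}$ in place of $1/2$.

*Proof:* Start with two measures $\alpha=\alpha'=\mu$. For $j=1,\dots,m$, take a median of coordinate $j$ under each measure, and let $u_j$ be the smaller one. Keep the lower half of the measure with the smaller median and the upper half of the other, splitting atoms if needed. At the end $\alpha,\alpha'\le\mu$ each have mass $2^{-m}$.

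Take $v$ and $v'$ in their respective supports, and put $x=u-v$ and $x'=u-v'$. Then $x_jx'_j\le0$ for all $j$. Suppose $\sigma\ne0$ is compatible with both. Then $x\ne0$, so $x-x'\ne0$, and some row is decided for $x-x'$, say positive. That row is positive or null for $x$, negative or null for $x'$, and not null for both. This forces two different values on one entry of $\sigma$, a contradiction. So one of the two supports is entirely incompatible with $\sigma$. ∎

### D. From Votes to Wagers

With noise, no single response refutes a policy. Instead, each candidate control $v$ will place a wager that pays $g(v)^Te_t+f(v)$.

Let $\mu$ be finitely supported with mean $\bar v$, let $D\ge2$ be even, and put
$$z(v)=\big(\|v-\bar v\|^D+\mathbb E_{v'\sim\mu}\|v'-\bar v\|^D\big)^{1/D}.$$
A *wager of order $D$* for $\mu$, with constant $C\ge1$, is a control $u$ together with maps $g:\mathbb R^m\to\mathbb R^n$ and $f:\mathbb R^m\to\mathbb R$ such that, for all $v\in\mathbb R^m$ and $B\in\mathcal B$:

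- **(W1)** $\mathbb E_\mu g=0$ and $\mathbb E_\mu f=0$;
- **(W2)** $g(v)^TB(u-v)+f(v)\ge z(v)^D$;
- **(W3)** $\|u-v\|\le Cz(v)$, $\ \|g(v)\|\le Cz(v)^{D-1}$ and $|f(v)|\le Cz(v)^D$.

Thus the average payoff is zero whatever happens, but the correct candidate gains in expectation. If $v$ and the support of $\mu$ lie in the unit ball, then $z(v)\le3$.

*Lemma 3:* Let $S$ be an L-matrix. There are constants $C$ and $D$ such that every finitely supported $\mu$ has, with constant $C$,

(a) a wager of order 2, and

(b) a wager of order $D$ in which $g$ and $f$ are polynomials of degree at most $D$.

If $S$ is square, (a) holds with a constant polynomial in $L$ and $1/\gamma$.

The proof is in the appendix. The essential point of (b) is that one degree serves all $\mu$, however many scales $\mu$ has.

## III. Theoretical Results

Each upper bound tracks a measure of the learner's uncertainty, which must fall whenever the learner incurs cost. The measure is the number of surviving policies in Theorem 1, a log-weight in Theorem 2, and a distance between moment vectors in Theorem 3. The converse uses a direction in which the effects of the controls can cancel.

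### A. The Noise-Free Setting

*Theorem 1:* Let $S$ be an L-matrix, and consider noise-free problems realizable in a finite class Π.

(a) Algorithm 1 makes at most $\log_2|\Pi|$ mistakes if some $m$ rows of $S$ form a sign-nonsingular matrix. In all cases it makes at most $2^m\ln|\Pi|$.

(b) For every $S$ and $d$, there is a class of size $2^d$ on which each deterministic learner can be forced to make $d$ mistakes. This holds even if it knows the true Jacobian and is told $\pi^\star(s_t)$ after each step.

(c) There are L-matrices with $m$ columns, and arbitrarily large classes, on which each deterministic learner can be forced to make $2^{\Omega(m)}\log|\Pi|$ mistakes, even if it observes $e_t$ exactly.

*Proof:* (a) The policy $\pi^\star$ is never deleted. By Lemma 2, each mistake multiplies $|V|$ by at most $1-2^{-m}$. If there is a sign-nonsingular block, apply Lemma 1 to it. A nonzero $\sigma$ compatible with $u-v$ has $u\ne v$, so its restriction to the block is nonzero and compatible. Each mistake therefore at least halves $|V|$.

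(b) Let Π consist of all maps from $d$ states to two distinct controls, and let $F_t(u)=S(u-\pi^\star(s_t))$. Present each state once, and let $\pi^\star$ differ from the learner there.

(c) Let the rows of $S$ be all of $\{-1,1\}^m$, which gives an L-matrix. Draw $N=\lfloor(3/2)^{m/4}\rfloor$ independent uniform points in a cube. The closed axis-parallel boxes spanned by two disjoint pairs meet with probability $(2/3)^m$. By a union bound, we can fix distinct points so that no two such boxes meet.

Repeat one state, with these points as the candidate controls. When the learner plays $u$, call a pair of surviving points *bad* if its box contains $u$. Any two bad pairs share a point, so deleting both points of one bad pair leaves none.

If at least two points survive, then $u$ is not one of them, so no row is null. Also no row is positive for one survivor and negative for another, since that pair would be bad. Hence some $\sigma\in\{-1,1\}^n$ is compatible with $u-v$ for every survivor $v$. By rescaling rows, $\sigma=B(u-v)$ for some $B\in Q(S)$ depending on $v$. The adversary answers $e_t=\sigma$.

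This forces $\lfloor N/2\rfloor-1$ mistakes. Repeat on $d$ states, with Π the set of all $N^d$ assignments of points to states. As the learner is deterministic, $\pi^\star$ and the affine maps $F_t$ can be fixed afterwards. ∎

Part (a) extends to episodes under a weaker assumption. Suppose the dynamics are deterministic and $\pi^\star$ has zero error only *along its own trajectory* in each episode. Run Algorithm 1 up to and including the first mistake of each episode. By (1), zero error implies $u_t=\pi^\star(s_t)$, so every update takes place on that trajectory. The bounds in (a) then count imperfect episodes, for any horizon.

### B. The Noisy Setting

*Theorem 2:* Let $S$ be an L-matrix. In the noisy setting, let Π be a finite class with values in the unit ball, and suppose $\|F_t(0)\|\le L$, as holds under realizability. There are a learner and a constant $c$ such that, for all $T$ and all $\pi\in\Pi$,
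$$R_T\le c\,\nu^2\ln|\Pi|+c\,\mathbb E\sum_{t=1}^T\|F_t(\pi(s_t))\|^2 .$$
In particular, $R_T\le c\nu^2\ln|\Pi|$ for realizable problems. For square $S$, the constant $c$ is polynomial in $L$ and $1/\gamma$.

*Proof:* Take $C$ from Lemma 3(a). Put $C_1=CL(3C+2)+3C$ and $\eta=1/(2C_1^2+C^2\nu^2)$. Give each policy weight 1. At step $t$, let $\mu$ be the distribution of $\pi(s_t)$ under the normalized weights, and take a wager $(u_t,g,f)$ of order 2. Play $u_t$, and multiply the weight of each $\pi$ by
$$\exp\Big(\eta\big[g(v)^Te_t+f(v)-z(v)^2/2\big]\Big),\qquad v=\pi(s_t).\tag{3}$$

Let $a(v)=g(v)^TF_t(u_t)+f(v)$. By (W3), $\|F_t(u_t)\|\le L(3C+2)$. So on the unit ball $|a|\le C_1z$ and $\eta|a|\le1/2$. The conditional expectation of (3) is therefore at most
$$\exp(\eta a-\eta^2C_1^2z^2)\le\exp(\eta a-\eta^2a^2)\le1+\eta a .$$
By (W1), $\mathbb E_\mu a=0$, so the expected total weight never exceeds $|\Pi|$. By Jensen's inequality, each policy has expected log-weight at most $\ln|\Pi|$.

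Now fix $\pi$, and write $b_t=F_t(\pi(s_t))$ and $z_t=z(\pi(s_t))$. By (1), (W2) and (W3), the bracket in (3) has conditional mean at least
$$z_t^2/2-Cz_t\|b_t\|\ge z_t^2/4-C^2\|b_t\|^2 .$$
Hence $\mathbb E\sum z_t^2\le4\eta^{-1}\ln|\Pi|+4C^2\,\mathbb E\sum\|b_t\|^2$. The theorem follows from $\|F_t(u_t)\|\le LCz_t+\|b_t\|$. ∎

### C. Linear Policies in Polynomial Time

*Theorem 3:* Let $S$ be an L-matrix and let $D$ be the constant of Lemma 3. Suppose a noisy problem is realizable by $\pi^\star(s)=\theta^{\star T}\phi(s)$, where $\phi(s)\in\mathbb R^k$ is known, $\|\phi(s)\|\le1$ and $\|\theta^\star\|_F\le1$. For every $T\ge2$, Algorithm 2 achieves
$$R_T=O(\nu^2k^{2D}\log^3T).$$
Each step uses $O(k^{2D})$ real arithmetic operations and solves a bounded number of semialgebraic problems whose size is independent of $k$ and $T$.

The algorithm estimates the tensor powers of $\theta^\star$, in which a polynomial wager is linear. Let
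$$M^\star=(1,\theta^\star,\dots,\theta^{\star\otimes D})\in\mathbb R^K,\qquad K=O(k^D).$$
Put $\operatorname{mom}(v)=(1,v,\dots,v^{\otimes D})$, and let $\mathcal M$ be the convex hull of $\{\operatorname{mom}(v):\|v\|\le1\}$. The tensor powers of the map $\theta\mapsto\theta^T\phi(s_t)$ form a known linear map $P_t$. It satisfies $\|P_t\|\le1$ and $P_tM^\star=\operatorname{mom}(v_t^\star)$, where $v_t^\star=\pi^\star(s_t)$.

Set $c_0=1/(2C^2)$, $c_1=c_0/(LC+1)$ and $\beta^2=c_2\nu^2K\ln^2T\ge1$, where $c_2$ is a sufficiently large constant.

> **Algorithm 2: Least Squares with Polynomial Wagers**
>
> Start with $A=I_K$ and $M=0$. At each step:
> 1. Project $M$, in the norm $\|x\|_A^2=x^TAx$, onto $\{M:P_tM\in\mathcal M\}$.
> 2. Choose a finitely supported $\mu$ on the unit ball with $\mathbb E_\mu\operatorname{mom}=P_tM$, and a polynomial wager $(u_t,g,f)$ of order $D$ for it.
> 3. Write $g=\Gamma^T\operatorname{mom}$ and $f=b^T\operatorname{mom}$, with coefficients of least norm. Put $\Psi(r)=c_0r^{2-D}P_t^T[\Gamma,\ b/r]$.
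> 4. Let $r_t$ be the least $r\in[1/T,3]$ with $\beta\|A^{-1/2}\Psi(r)\|_F\le c_1r$, or $3$ if there is none. Put $\Psi=\Psi(r_t)$.
> 5. Play $u_t$ and put $Y=(e_t,r_t)$. Update $A\leftarrow A+\Psi\Psi^T$, and then $M\leftarrow M+A^{-1}\Psi Y$.

*Proof of Theorem 3:* Just before the update in step 5, define
$$\Delta=M^\star-M,\qquad w_t=\Psi^T\Delta,\qquad a_t=\|A^{-1/2}\Psi\|_F,\qquad z_t=z(v_t^\star).$$
By (W1), $\Psi^TM=0$, so $w_t=c_0r_t^{2-D}\big(g(v_t^\star),\,f(v_t^\star)/r_t\big)$. By (1), (W2) and (W3),
$$w_t^T\big(F_t(u_t),r_t\big)\ge c_0r_t^{2-D}z_t^D,\qquad\|F_t(u_t)\|\le LCz_t\le3LC.\tag{4}$$

*If $\|\Delta\|_A\le\beta$, then $z_t\le r_t$.* This is clear when $r_t=3$. Otherwise $\|w_t\|\le\beta a_t\le c_1r_t$. If we had $z_t>r_t$, then (4) would give $\|w_t\|\ge c_1r_t^{2-D}z_t^{D-1}>c_1r_t$, a contradiction.

*One update.* Expanding the square shows that step 5 increases $\|\Delta\|_A^2$ by at most $\|w_t\|^2-2w_t^TY+a_t^2\|Y\|^2$. When $z_t\le r_t$, (W3) gives
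$$\|w_t\|^2\le2C^2c_0^2r_t^{4-2D}z_t^{2D-2}\le c_0r_t^{2-D}z_t^D .$$
By (4), the increase is then at most
$$-\|w_t\|^2-2w_t^T(\xi_t,0)+a_t^2\|Y\|^2.\tag{5}$$
Step 1 cannot increase $\|\Delta\|_A$, since it projects onto a closed convex set containing $M^\star$.

*The sum of the $a_t^2$.* By (W3), $g$ and $f$ are bounded on the unit ball, so $\Gamma$ and $b$ are bounded by a constant. Thus $\|\Psi\|_F=O(T^{D-1})$. Also $a_t\le\max\{3c_1,\|\Psi(3)\|_F\}=O(1)$. Each update multiplies $\det A$ by at least $1+a_t^2$, and at the end $\ln\det A=O(K\ln T)$. Therefore
$$\sum_ta_t^2=O(K\ln T),\tag{6}$$
with a constant independent of $c_2$.

*The noise.* The process
$$\exp\Big(\frac1{2\nu^2}\sum_{j\le t}\big[-\|w_j\|^2-2w_j^T(\xi_j,0)\big]\Big)$$
is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-1/T$ the sum never exceeds $2\nu^2\ln T$. With probability at least $1-1/T$ we also have $\|\xi_t\|^2\le2n\nu^2\ln(2nT^2)$ for all $t\le T$, so that $\|Y\|^2=O(\nu^2\ln T)$.

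On both events, induction using (5) and (6) gives, at every step,
$$\|\Delta\|_A^2\le(D+1)+2\nu^2\ln T+O(\nu^2K\ln^2T)\le\beta^2 .$$
Hence $z_t\le r_t$ throughout. By continuity in step 4, either $r_t=1/T$ or $c_1r_t\le\beta a_t$. So (6) yields $\sum z_t^2=O(\nu^2K^2\ln^3T)$. By (4), this bounds the regret on the two events, and their complement contributes $O(1)$.

*Computation.* The updates of $A^{-1}$ have rank at most $n+1$ and cost $O(K^2)$. The projection has the form $M+A^{-1}P_t^Ty$, where $y$ has constant dimension. By Carathéodory's theorem, $\mu$ needs only a constant number of atoms. Finding $y$, $\mu$, the wager and $r_t$ are therefore problems of constant size in the first-order theory of the reals. ∎

### D. Necessity

*Theorem 4:* If $S$ is not an L-matrix, there is a $\kappa$ for which the following hold. They apply to every learner, even one that is randomized and observes $e_t$ exactly.

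(a) For every $N$, there is a class of $N$ policies on which some realizable noise-free problem forces $(N-1)/2$ mistakes in expectation.

(b) With standard Gaussian noise and two constant policies in the unit ball, for every large $T$ some realizable problem forces $R_T\ge\sqrt T/12$.

*Proof:* Choose $B_0\in Q(S)$ and a unit vector $x$ with $B_0x=0$. We may assume that some $x_j>0$ and that the nonzero entries of $B_0$ have magnitudes in $[2,\kappa-1]$. Choose $i$ with $S_{ij}\ne0$. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi(0)=0$ and $\psi=1$ outside $(-\frac12,\frac12)$. For an integer $\ell$, put
$$F_t(u)=B_0u+\delta\,\zeta_t\,\psi(u_j/x_j-\ell)\,\mathbf 1_i ,$$
where the $\zeta_t\in[-1,1]$ are independent. For small $\delta\in(0,1]$ the Jacobian lies in $\mathcal B$, and the constant policy $\ell x$ realizes the problem. The *reference system* is obtained by replacing $\psi$ with 1. It does not depend on $\ell$.

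(a) Take $\ell$ uniform in $\{1,\dots,N\}$ and $\zeta_t$ uniform in $[-1,1]$. Until a control satisfies $|u_j/x_j-\ell|<\frac12$, the run agrees with the reference run, and each step is almost surely a mistake. Each control tests at most one value of $\ell$. So on average at least $(N-1)/2$ such steps occur.

(b) Take $\ell=\pm1$, fair signs $\zeta_t$, and $\delta^4=1/(8T)$. The equal mixture of $\mathcal N(a,1)$ and $\mathcal N(-a,1)$ has $\chi^2$-divergence $\cosh(a^2)-1\le a^4$ from $\mathcal N(0,1)$ when $|a|\le1$. By the chain rule, each of the two runs has Kullback–Leibler divergence at most $1/8$ from the run with $\delta=0$. By Pinsker's inequality, the two runs are within $1/2$ of each other in total variation.

Let $Z$ be the fraction of steps with $u_j\le0$. The regret is at least $\delta^2T\,\mathbb EZ$ when $\ell=1$, and at least $\delta^2T\,\mathbb E(1-Z)$ when $\ell=-1$. These two bounds sum to at least $\delta^2T/2$. So one regret is at least $\delta^2T/4\ge\sqrt T/12$. ∎

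## IV. Examples

### A. A Car Heading Diagonally

Consider an idealized car heading into the first quadrant. The throttle raises both coordinates, while steering left lowers $x$ and raises $y$:
$$S=\begin{bmatrix}1&-1\\1&1\end{bmatrix}.$$
Both terms of the determinant are positive. Theorem 1 gives the bound $\log_2|\Pi|$, although neither control need dominate either coordinate.

### B. A Two-Link Arm

For an arm, the derivative of acceleration with respect to torque is symmetric and positive definite. When the cross terms are negative, its pattern is
$$S=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},$$
which is not an L-matrix. By Theorem 4, the signs alone cannot guarantee the fast learning seen on the arm in [14]. Some information about magnitudes is needed.

Such information is easy to use. The proofs of Theorems 2 and 3 need only that $\mathcal B$ is a compact convex set of matrices of full column rank, semialgebraic for the computational claim. They therefore apply to the symmetric matrices with eigenvalues in $[1,\kappa]$.

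### C. A System with No Safe Direction

The pattern
$$S=\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix}$$
is sign-nonsingular. With magnitudes in $[1,4]$, the control offset $x=(-2,1,1)$ can produce the error $(2,2,2)$, and so can its two cyclic shifts.

These three offsets sum to zero. So for any direction $d$ computed from the error, one of them has $d^Tx\le0$, and a step along $-d$ does not bring that control closer to its target. This applies in particular to the PGSD direction $S^Te$. Algorithm 1 nevertheless makes at most $\log_2|\Pi|$ mistakes.

## V. Related Work

The closest work is that of Kolter and Ng [14], which is related to the use of inaccurate models in [1]. Their analysis covers multi-step costs with control penalties, which ours does not. It is local and asymptotic, and concerns small perturbations of patterns with one entry per row. Our guarantees are global and finite-time, and allow cross terms that are large and vary adversarially.

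Multivariable adaptive control uses other prior knowledge of the input gain. Examples are the signs of the leading minors of a constant gain [7], and definiteness after multiplication by an auxiliary matrix [20]. Logarithmic regret is classical for linear self-tuning regulators [9], and sublinear regret is known for general nonlinear parametric models [15]. Those regret bounds assume a parametric class for the dynamics, whereas we assume a class only for the policy.

With one control, learning from directional feedback is contextual search [17]. Learning through an unknown monotone link is studied in [13]. Extensions of bisection to a single fixed system in several variables appear in [2, 12]. L-matrices come from qualitative matrix theory [5], where the definition is usually transposed. Sign-nonsingularity can be tested in polynomial time [18].

Several of our techniques have precedents:

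- Chen, Li and Yannakakis [6] balance opposite pyramids by a fixed-point argument to halve the candidate fixed points of an $\ell_\infty$-contraction; see also [10]. Lemma 1 carries this idea over to decided rows, with a rounding step that removes all dependence on magnitudes.
- Halving and multiplicative weights are standard [16]. Wagers that conserve total wealth appear in defensive forecasting [19] and in robust online estimation [3].
- Daskalakis, Farina and Zhang [8] use polynomial test functions to make a fixed-point problem linear. Lemma 3(b) must in addition handle more equations than unknowns, uniformly over all scales.
- The determinant argument in Theorem 3 is the usual one for second-order online methods [11]. The random construction in Theorem 1(c) is the usual one for separation dimension [4].

## VI. Conclusion

For realizable tracking, the signed derivative permits learning at logarithmic cost exactly when it forces full column rank. For square patterns without noise, it matches the true Jacobian in worst-case deterministic mistakes.

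The results do not cover control penalties or input constraints. Algorithm 1 is not efficient for large classes, and we have given no explicit bound on the exponent $D$ in Theorem 3. It remains open whether sign-nonsingular patterns admit a learner for linear policies whose running time is polynomial in the number of controls as well.

## References

[1] P. Abbeel, M. Quigley, and A. Y. Ng. Using inaccurate models in reinforcement learning. In *ICML*, 2006.

[2] A. Anikin, A. Gornov, T. Zarodnyuk, and A. Gasnikov. Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444, 2026.

[3] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[4] M. Basavaraju, L. S. Chandran, M. C. Golumbic, R. Mathew, and D. Rajendraprasad. Separation dimension of graphs and hypergraphs. *Algorithmica*, 75, 2016.

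[5] R. A. Brualdi and B. L. Shader. *Matrices of Sign-Solvable Linear Systems*. Cambridge University Press, 1995.

[6] X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *Journal of the ACM*, 72(4), 2025.

[7] R. R. Costa, L. Hsu, A. K. Imai, and P. Kokotović. Lyapunov-based adaptive control of MIMO systems. *Automatica*, 39, 2003.

[8] C. Daskalakis, G. Farina, and B. H. Zhang. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.

[9] L. Guo. Convergence and logarithm laws of self-tuning regulators. *Automatica*, 31, 1995.

[10] S. Haslebacher, J. Lill, P. Schnider, and S. Weber. Query-efficient fixpoints of $\ell_p$-contractions. In *FOCS*, 2025.

[11] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[12] A. Hollender, C. Lawrence, and E. Segal-Halevi. Computing approximate roots of monotone functions. arXiv:2310.07333, 2023.

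[13] S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In *NIPS*, 2011.

[14] J. Z. Kolter and A. Y. Ng. Policy search via the signed derivative. In *Robotics: Science and Systems*, 2009.

[15] H. Li. Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182, 2026.

[16] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[17] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. arXiv:2003.01703, 2020.

[18] N. Robertson, P. D. Seymour, and R. Thomas. Permanents, Pfaffian orientations, and even directed circuits. *Annals of Mathematics*, 150, 1999.

[19] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[20] B. Zhou, X. Huang, and Y. Song. Asymptotic tracking control of uncertain MIMO nonlinear systems with less conservative controllability conditions. arXiv:2208.01822, 2022.

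## Appendix: Proof of Lemma 3

Write $\mathbb E$ for $\mathbb E_\mu$ and put $\chi=L/\gamma\ge1$. Every inequality involving $B$ holds for all $B\in\mathcal B$.

### A. Two Auxiliary Maps

Let $y(x)$ be the point of the compact convex set $\mathcal Bx$ nearest the origin. The map $y$ is continuous and odd, and $y(x)^TBx\ge\|y(x)\|^2\ge\gamma\|y(x)\|\|x\|$. So the map $q(x)=\|x\|y(x)/(\gamma\|y(x)\|)$, with $q(0)=0$, is continuous and odd, and
$$q(x)^TBx\ge\|x\|^2,\qquad\|q(x)\|=\|x\|/\gamma.\tag{7}$$

By the Weierstrass theorem, some polynomial map is within $1/L$ of $2q$ on the unit sphere. So is its odd part. Multiply the homogeneous components of that odd part by suitable powers of $\|x\|^2$. For every large even $D$, this gives a homogeneous polynomial map $p$ of degree $D-1$ with
$$p(x)^TBx\ge\|x\|^D,\qquad\|p(x)\|\le3\|x\|^{D-1}/\gamma.\tag{8}$$
For wagers of order 2 we take $p=q$, which also satisfies (8).

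### B. Reduction to Weak Wagers

If $\mu$ is a point mass, take $u=\bar v$, $g(v)=p(u-v)$ and $f=0$. Otherwise, translating and dilating, we may assume
$$\bar v=0,\qquad\mathbb E\|v\|^D=1,\qquad z(v)^D=\|v\|^D+1 .$$
Under a dilation by $\rho$, the values of $g$ and $f$ are multiplied by $\rho^{D-1}$ and $\rho^D$.

Call $(u,g_0,f_0)$ a *weak wager* if it satisfies (W1), satisfies (W3) with some constant, and satisfies (W2) with $1/2$ on the right. It suffices to find one. Indeed, $u$ is then bounded, so $g_1(v)=p(u-v)-\mathbb Ep(u-v)$ satisfies
$$g_1(v)^TB(u-v)\ge\|u-v\|^D-c\|u-v\|\ge\tfrac12\|v\|^D-c'$$
for constants $c,c'\ge0$. The maps $g=2g_1+(4c'+2)g_0$ and $f=(4c'+2)f_0$ then form a wager.

### C. Wagers of Order 2

Put $\tau=1/(2\chi)$.

*Case 1: $\mathbb E\|v\|\le\tau$.* Take $u=0$ and $g_0(v)=q(-v)-\mathbb Eq(-v)$. By (7),
$$g_0(v)^TB(-v)\ge h(v):=\|v\|^2-\|v\|/2 .$$
Since $\mathbb Eh\ge1/2$, taking $f_0=\mathbb Eh-h$ gives a weak wager.

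*Case 2: $\mathbb E\|v\|>\tau$.* We find two separated clusters and play between them. For independent $v,v'\sim\mu$, we have $\mathbb E\|v-v'\|>\tau$ and $\mathbb E\|v-v'\|^2=2$. The Paley–Zygmund inequality gives $\Pr(\|v-v'\|>\tau/2)\ge\tau^2/8$. Chebyshev's inequality gives $\Pr(\|v\|>6/\tau)\le\tau^2/36$. So with probability at least $\tau^2/16$, both points lie in the ball of radius $6/\tau$ and are more than $\tau/2$ apart.

Partition that ball into a constant number $J$ of cells of diameter at most $d=\tau/(16\chi)$. Some pair of cells carries probability at least $\tau^2/(16J^2)$ of this event. Hence there are points $a,a'$ in the ball, more than $\tau/2$ apart, whose closed $d$-neighborhoods each have at least that mass.

Take $u=(a+a')/2$ and $x=u-a$, so that $\|x\|>\tau/4$. If $\|v-a\|\le2d$, then
$$q(x)^TB(u-v)\ge\|x\|^2-2d\chi\|x\|\ge\|x\|^2/2 .$$
If $\|v-a'\|\le2d$, the same bound holds with $-q(x)$ in place of $q(x)$.

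Let $\omega(v)$ be $(2-\|v-a\|/d)_+$ divided by its mean under $\mu$, and define $\omega'$ in the same way from $a'$. These functions have constant bounds on their values and Lipschitz constants. Then
$$g_0=(\omega-\omega')\,\frac{q(x)}{\|x\|^2},\qquad f_0=1-\frac{\omega+\omega'}2$$
form a weak wager. This proves (a).

The construction also shows that, over all normalized $\mu$, the resulting $g$ and $f$ are equicontinuous on bounded sets.

*The square case.* Put $R(u)^2=\mathbb E\|u-v\|^2=\|u\|^2+1$. Since $S\in\mathcal B$, (7) and the Cauchy–Schwarz inequality give
$$u^TS^T\,\mathbb Eq(u-v)\ge R(u)^2-\chi R(u).$$
This is positive on a large sphere. By Brouwer's theorem and the invertibility of $S$, some $u$ has $\mathbb Eq(u-v)=0$, and then $R(u)\le\chi$.

Take $g(v)=4q(u-v)$ and $f(v)=2R(u)^2-2\|u-v\|^2$, which satisfy (W1). The left side of (W2) is at least $2\|u-v\|^2+2R(u)^2\ge z(v)^2$. Finally $\|u-v\|\le2\chi z(v)$, so (W3) holds with $C=8\chi\max\{\chi,1/\gamma\}$.

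### D. Polynomial Wagers

Now $\mathbb E\|v\|^D=1$, and hence $\mathbb E\|v\|^2\le1$. The degree $D$ is fixed in the second case below.

*Case 1: $\mathbb E\|v\|^2\le1/(36\chi^2)$.* Take $u=0$ and $g_0(v)=p(-v)-\mathbb Ep(-v)$. By (8),
$$g_0(v)^TB(-v)\ge\|v\|^D-3\chi\|v\|\ge h(v):=\|v\|^D-\tfrac14-9\chi^2\|v\|^2 .$$
Here $h$ is a polynomial with $\mathbb Eh\ge1/2$. Taking $f_0=\mathbb Eh-h$ gives a weak wager.

*Case 2: $1/(36\chi^2)<\mathbb E\|v\|^2\le1$.* Take the order-2 wager built in Cases 1 and 2 of part C, and multiply its two maps by $36\chi^2$. The result $(u,g,f)$ satisfies (W1) and
$$g(v)^TB(u-v)+f(v)\ge1 .$$
Because the variance lies in a fixed positive range, the following hold uniformly in $\mu$ and *independently of $D$*:

- $u$ is bounded, so $\|B(u-v)\|\le L_1(1+\|v\|)$ for a constant $L_1\ge1$;
- $\|g(v)\|+|f(v)|=O(1+\|v\|^2)$;
- $g$ and $f$ are equicontinuous on the ball of radius 4.

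Put $\epsilon=1/(110L_1)$. By the Arzelà–Ascoli and Weierstrass theorems, there is a *finite* list of polynomial pairs such that, for every such $\mu$, some listed $(\tilde g,\tilde f)$ is within $\epsilon$ of $(g,f)$ on that ball.

Outside the ball we have $(\|v\|/2)^D\ge\|v\|^{D/2}$. We can therefore fix one large even $D$, exceeding all listed degrees and satisfying (8) and $2^{-D}\le\epsilon$, such that for all $v$,
$$(1+\|v\|)\big(\|g(v)-\tilde g(v)\|+|f(v)-\tilde f(v)|\big)\le\Lambda(v):=10\epsilon+(\|v\|/2)^D .$$
The normalization gives $\mathbb E\Lambda\le11\epsilon$. By (W1), it follows that $\|\mathbb E\tilde g\|\le11\epsilon$ and $|\mathbb E\tilde f|\le11\epsilon$. Define the polynomials
$$g_0=\tilde g-\mathbb E\tilde g,\qquad h=\tilde f+L_1\Lambda+11\epsilon L_1(2+\|v\|^2).$$
The second term of $h$ covers the approximation error, and the third covers the centering of $\tilde g$. Thus
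$$g_0(v)^TB(u-v)+h(v)\ge1,\qquad\mathbb Eh\le55\epsilon L_1=\tfrac12 .$$
Take $f_0=h-\mathbb Eh$. The polynomials $g_0$ and $f_0$ have bounded coefficients and degrees at most $D-1$ and $D$, so (W3) holds. This is a weak wager, which proves (b). ∎
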